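# Dominance of adaptive Network Lasso over least squares and the James–Stein range of a graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Network Lasso fits a regression model with $k$ coefficients at each vertex of a graph and penalizes the distances between adjacent coefficient vectors. Its adaptive weights are the least squares distances raised to the power $-\delta$. The penalty lowers the generalized degrees of freedom, whereas the dependence of the weights on the data can raise them. We ask whether the net saving can outweigh the loss of fit at every value of the regression coefficients.

For every graph and every full-rank design, we determine exactly the exponents $\delta$ for which some tuning parameter $\lambda$ makes Network Lasso dominate least squares. Apart from a boundary case, which we also settle, the condition is $1\le\delta<\kappa-1$, where $\kappa$ is the smallest effective dimension of an edge. For $\delta=1$ we give explicit ranges of $\lambda$. On any tree with at least four vertices, with a balanced orthogonal design and $k\ge8$, dominance holds if and only if $0<\lambda\le4(k-2)\sigma^2/\mu$, where $\mu$ is the largest Laplacian eigenvalue. The same holds down to $k=4$ when the maximum degree is large enough, and the ranges extend to unknown variance.

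## 1 Introduction

This paper concerns the prediction risk of Network Lasso (Hallac *et al.* [4]). We are given a simple graph with $m$ vertices and a nonempty edge set $\mathcal E$, together with the model

$$y_j=X_j\beta_j+Z_j\gamma+\varepsilon_j\quad(j=1,\dots,m).\tag{1}$$

Here $\beta_j\in\mathbb R^k$, $\gamma\in\mathbb R^{k_G}$, and the $n$ errors are independent $N(0,\sigma^2)$ variables. Put $X=X_1\oplus\dots\oplus X_m$ and $Z=(Z_1',\dots,Z_m')'$, and assume that $(X,Z)$ has full column rank $N=mk+k_G$. Give each edge an arbitrary orientation. For $\lambda>0$ and $\delta\ge0$, Network Lasso with adaptive weights (Zou [11]) minimizes

$$\frac12\sum_{j=1}^m\|y_j-X_j\beta_j-Z_j\gamma\|^2+\lambda\sum_{(j,\ell)\in\mathcal E}\frac{\|\beta_j-\beta_\ell\|}{\|\hat\beta_{j,\rm LS}-\hat\beta_{\ell,\rm LS}\|^{\delta}},\tag{2}$$

where LS stands for least squares.

Kirishima *et al.* [7] derived an estimator of the generalized degrees of freedom, df, of the resulting fit $\hat y$, and used it to select $\lambda$ and $\delta$. Bernardi *et al.* [2] treated adaptive Group Lasso. Both formulas contain a negative term due to the curvature of the norm and a competing term due to the weights. The balance between these terms matters for the risk. The LS fit is minimax with constant risk $N$, and for a fixed $\lambda$ the *gain* of Network Lasso over it is

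$$\mathcal G=N-\frac{E\|\hat y-E[y]\|^2}{\sigma^2}=2(N-\mathrm{df})-\frac{E\|\hat y-\hat y_{\rm LS}\|^2}{\sigma^2}.\tag{3}$$

Network Lasso *dominates* LS if $\mathcal G\ge0$ for all $(\beta,\gamma)$, with strict inequality somewhere. In that case, using the graph never increases the risk, even if adjacent vertices have nothing in common. Our question is: for which $(\delta,\lambda)$ does this happen?

One special case is classical. Take a single edge, $X_j'X_j=I_k$, $k_G=0$ and $\delta=1$. If $d$ is the LS difference, the fitted difference is $(1-2\lambda/\|d\|^2)_+d$. This is the positive-part James–Stein estimator, which dominates LS for $0<\lambda\le2(k-2)\sigma^2$ (James and Stein [6], Baranchik [1]).

Several extensions of that result are close to our subject. Bock [3] showed that, for a covariance matrix $\Sigma$, the role of the dimension is played by $\operatorname{tr}\Sigma/\lambda_{\max}(\Sigma)$. Zhou and Hwang [10] and Maruyama [8] constructed minimax estimators that set individual coordinates to zero. Imai *et al.* [5] gave minimax estimators that shrink several mean vectors toward a pooled mean.

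All of those estimators are given by explicit formulas. Once edges share vertices, (2) has no such solution in general, and the fit can even lengthen an edge. To our knowledge, no dominance result is available in this situation. Our main tool is a risk inequality in which the unknown fitted lengths cancel between the two terms on the right of (3).

Section 2 puts the problem in canonical form. Subsection 3.1 characterizes the exponents that allow dominance, Subsection 3.2 gives a range of $\lambda$ for general designs, and Subsection 3.3 gives the exact range for orthogonal designs. Section 4 contains examples, and Section 5 states what remains open. All proofs are in the Appendix.

## 2 Preliminaries

For an edge $e=(j,\ell)$, let

$$d_e=\hat\beta_{j,\rm LS}-\hat\beta_{\ell,\rm LS},\qquad r_e=\|d_e\|,\qquad a_e=d_e/r_e.$$

Almost surely every $r_e$ is positive, and we work on this event. The covariance matrix of $d_e$ is $\sigma^2\Sigma_e$, where $\Sigma_e$ is positive definite and is determined by the design. Define

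$$\omega_e=\lambda_{\max}(\Sigma_e),\qquad\kappa_e=\frac{\operatorname{tr}\Sigma_e}{\omega_e},\qquad p_e=(\kappa_e-1)\omega_e,\qquad\tau_e=(\kappa_e-2)\omega_e.$$

We call $\kappa_e$ the *effective dimension* of $e$. It satisfies $\kappa_e\le k$, with equality exactly when $\Sigma_e$ is a multiple of $I_k$.

Dividing $y$ by $\sigma$ and $\lambda$ by $\sigma^{1+\delta}$ leaves $\mathcal G$ unchanged. We therefore take $\sigma=1$ in all lemmas and proofs. With $S=(X,Z)'(X,Z)$, put

$$x=S^{1/2}(\hat\beta_{\rm LS}',\hat\gamma_{\rm LS}')'\sim N_N(\theta,I_N),\qquad\theta=S^{1/2}(\beta',\gamma')'.$$

Then $d_e=C_ex$ for a fixed $k\times N$ matrix $C_e$ with $C_eC_e'=\Sigma_e$.

To avoid any differentiability assumption at fused edges, we smooth the penalty. For $h\ge0$, let

$$\hat x_h=\operatorname*{argmin}_v\Big\{\frac12\|x-v\|^2+\lambda\sum_er_e^{-\delta}(\|C_ev\|^2+h^2)^{1/2}\Big\},$$

$$g_h=x-\hat x_h,\qquad\mathcal G_h=E[2g_h'(x-\theta)-\|g_h\|^2].$$

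The case $h=0$ is (2), so $\mathcal G_0=\mathcal G$, and we write $g=g_0$. With $\hat r_e=(\|C_e\hat x_h\|^2+h^2)^{1/2}$, the optimality condition is

$$g_h=\lambda\sum_er_e^{-\delta}C_e'u_e,\qquad\|u_e\|\le1,\qquad\hat r_eu_e=C_e\hat x_h.\tag{4}$$

The basic properties of $g_h$ are as follows (see Appendix A.1 for the proof).

**Lemma 1.**

1. We have $\|g_h\|\le\|x\|$ and $u_e'C_eg_h\le r_e-\hat r_e+h$. Moreover, $\mathcal G_h\to\mathcal G$ as $h\to0$.
2. Near any point at which every $\hat r_e$ is positive, $g_h$ is smooth and
$$\operatorname{div}g_h=\operatorname{tr}(I_N-J)-\lambda\delta\sum_er_e^{-1-\delta}a_e'C_eJC_e'u_e,\tag{5}$$
where $J=(I_N+H)^{-1}$ and $H=\lambda\sum_er_e^{-\delta}\hat r_e^{-1}C_e'(I_k-u_eu_e')C_e$.
3. If $h>0$ and $k>1+\delta$, then $\mathcal G_h=E[2\operatorname{div}g_h-\|g_h\|^2]$.

When $h=0$ and no edge is fused, (5) is Theorem 2 of [7] in canonical coordinates.

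Next we describe the gain when the penalty is weak relative to the LS distances. Let $r_*=\min_er_e$ and $\zeta=\lambda r_*^{-1-\delta}$, and define

$$b(x)=\sum_er_e^{-\delta}C_e'a_e,\qquad\phi_e(x)=r_e^{-1-\delta}\{\operatorname{tr}\Sigma_e-(1+\delta)a_e'\Sigma_ea_e\}.$$

Throughout, $K$ denotes a constant that depends only on $\delta$, the graph and the design, and may change from line to line. The following expansions hold (see Appendix A.2 for the proof).

**Lemma 2.**

1. If $k>1+\delta$, then for all $\theta$ and $\lambda$,
$$\Big|\mathcal G-2\lambda\sum_eE[\phi_e]+E\|g\|^2\Big|\le K\,E[\zeta\min(1,\zeta)].$$
2. Let $k$ be arbitrary and fix $\lambda$. Let $\theta$ vary so that $R=\min_e\|C_e\theta\|\to\infty$ and $\|\theta\|=O(R^2)$. With $\mathcal B=\{\|x-\theta\|\le R^{1/2}\}$,
$$\mathcal G=2\lambda\sum_eE[\phi_e1_{\mathcal B}]-\lambda^2\|b(\theta)\|^2+o(R^{-2\delta}).$$

## 3 Main results

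### 3.1 Exponents for which dominance is possible

The first theorem applies to every graph and every full-rank design (see Appendix B.1 for the proof).

**Theorem 1.** Fix $\sigma^2$ and $\delta\ge0$. There is a constant $\lambda>0$ for which Network Lasso dominates LS if and only if $\delta\ge1$ and every edge satisfies one of the following conditions:

- (a) $\kappa_e>1+\delta$;
- (b) $\kappa_e=1+\delta$, $\kappa_e<k$ and $\delta\ge3$.

In that case, every sufficiently small $\lambda>0$ gives $\mathcal G>0$ for all $(\beta,\gamma)$. Otherwise, every $\lambda>0$ gives $\mathcal G<0$ for some $(\beta,\gamma)$.

Thus the unweighted Network Lasso ($\delta=0$) never dominates LS, whatever the value of $k$. If any exponent works, then $\delta=1$ works, and this happens exactly when $\min_e\kappa_e>2$.

### 3.2 A range of the tuning parameter for general designs

For the rest of Section 3, let $\delta=1$ and $k\ge3$. We now allow $\lambda$ to be a positive random variable, independent of the LS estimator, with $E[\lambda^2]<\infty$. Put

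$$\bar\lambda=E[\lambda^2]/E[\lambda].$$

For a constant tuning parameter, $\bar\lambda=\lambda$. If $\sigma^2$ is unknown, one can take $\lambda=ts^2$, where $s^2$ is the unbiased LS variance estimator on $\nu=n-N\ge1$ degrees of freedom. Then $\bar\lambda=t\sigma^2(\nu+2)/\nu$, so each condition on $\bar\lambda$ below becomes a condition on $t$ that does not involve $\sigma^2$.

Widely separated coefficients impose a necessary condition (see Appendix B.2 for the proof).

**Lemma 3.** Suppose that $\mathcal G\ge0$ everywhere. For any $\theta$ with all $C_e\theta\ne0$, the vectors $F_e=C_e\theta/\|C_e\theta\|^2$ satisfy

$$\bar\lambda\Big\|\sum_eC_e'F_e\Big\|^2\le2\sum_eF_e'\{(\operatorname{tr}\Sigma_e)I_k-2\Sigma_e\}F_e.\tag{6}$$

If the graph is a tree, then (6) holds for arbitrary $F_e\in\mathbb R^k$.

The sufficient conditions need two more definitions. When every $\tau_e$ is positive, let

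$$\Lambda=\lambda_{\max}\Big(\sum_eC_e'C_e/\tau_e\Big).$$

Call the design *orthogonal* if $X_j'X_j=c_jI_k$ and $X_j'Z_j=O$ for all $j$, and *balanced* if in addition the $c_j$ are equal. For an orthogonal design, $C_eC_f'=q_{ef}I_k$. Here $q_{ee}=\omega_e$, $|q_{ef}|=1/c_j$ if distinct edges $e$ and $f$ meet at $j$, and $q_{ef}=0$ if they are disjoint. Put $\rho_{ef}=|q_{ef}|/\sqrt{\omega_e\omega_f}$.

The following inequality bounds the gain by quantities that do not involve the Network Lasso solution (see Appendix B.3 for the proof).

**Lemma 4.** Let $\alpha_e=\alpha_e(x)\ge0$ be bounded measurable functions. Then

$$\mathcal G\ge E[\lambda]\;E\Big[2\sum_e\Big\{\frac{\tau_e}{r_e^2}-\Big(\frac{\sqrt{p_e}}{r_e}-\sqrt{\alpha_e}\Big)^2\Big\}-\bar\lambda B\Big]\tag{7}$$

in each of the following cases.

1. Every $\tau_e$ is positive, and $B=\Lambda\sum_e\tau_e(1+\alpha_e^2)/r_e^2$.
2. The design is orthogonal, every $\alpha_e\le1/2$, and
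$$B=\sum_{e,f}\frac{|q_{ef}|}{r_er_f}\big(1-\alpha_e-\alpha_f+2\rho_{ef}\sqrt{\alpha_e\alpha_f}\big),$$
where the sum is over ordered pairs, including $e=f$.

The first case gives a computable range, which on trees is optimal up to an absolute constant (see Appendix B.4 for the proof).

**Theorem 2.** Suppose that $\kappa_e\ge3$ for every edge.

1. If $\bar\lambda\le\sigma^2/(5\Lambda)$, then for all $(\beta,\gamma)$,
$$\mathcal G\ge\frac{E[\lambda]}{10}\sum_{e=(j,\ell)}\frac{\tau_e}{\sigma^2\operatorname{tr}\Sigma_e+\|\beta_j-\beta_\ell\|^2}>0.$$
2. If the graph is a tree and $\bar\lambda>6\sigma^2/\Lambda$, then $\mathcal G<0$ for some $(\beta,\gamma)$.

### 3.3 The exact range for orthogonal designs

For an orthogonal design, let $\mu_G$ be twice the largest eigenvalue of the matrix $(\rho_{ef})$. Let $\rho$ be the maximum of $1/2$ and the $\rho_{ef}$ with $e\ne f$. Define also

$$\eta_k=\frac{3k-4}{k-2}-2\sqrt{k-1}\,\frac{\Gamma((k-1)/2)}{\Gamma(k/2)}.$$

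The second case of Lemma 4 reaches the limit imposed by Lemma 3 (see Appendix B.5 for the proof).

**Theorem 3.** Suppose that the design is orthogonal.

1. Let $\mu\ge\mu_G$ be any number satisfying
$$2(1-\rho)(1-2/\mu)\ge\eta_k.\tag{8}$$
If $\bar\lambda\le4(k-2)\sigma^2/\mu$, then $\mathcal G>0$ for all $(\beta,\gamma)$.
2. If the graph is a tree and $\bar\lambda>4(k-2)\sigma^2/\mu_G$, then $\mathcal G<0$ for some $(\beta,\gamma)$.

Hence the range is exact on every tree for which (8) holds with $\mu=\mu_G$.

For a balanced design, $\rho=1/2$ and $\mu_G$ is the largest eigenvalue of the signless Laplacian, the sum of the degree and adjacency matrices. For a bipartite graph this is also the largest eigenvalue of the ordinary Laplacian. Table 1 lists simple conditions that imply (8) with $\mu=\mu_G$, where $\Delta$ is the maximum degree.

| $k$ | 4 | 5 | 6 | 7 | 8, 9, 10 | $\ge11$ |
|---|---|---|---|---|---|---|
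| upper bound on $\eta_k$ | 0.931 | 0.658 | 0.528 | 0.452 | 0.403 | 0.326 |
| condition on the graph | $\Delta\ge28$ | $\Delta\ge5$ | $\Delta\ge4$ | $\Delta\ge3$ | $m\ge4$ | $m\ge3$ |

Table 1: Sufficient conditions for (8) for a connected graph and a balanced design

This gives the following corollary (see Appendix B.6 for the proof).

**Corollary 1.** Suppose that the design is balanced, and that the graph is connected and satisfies the condition in Table 1. Then Network Lasso dominates LS whenever

$$0<\bar\lambda\le\frac{4(k-2)\sigma^2}{\mu_G}.\tag{9}$$

On trees and on regular bipartite graphs, (9) is also necessary. On triangle-free graphs, dominance fails once $\bar\lambda$ is at least twice the right-hand side.

For a single edge $\mu_G=2$, and the formula (9) reduces to the James–Stein range.

## 4 Examples

The values in this section are computed from the formulas above, without simulation.

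**Paths and stars.** Take $\delta=1$, a balanced design, $k\ge8$ and $m\ge4$. On a path, Network Lasso is the adaptive Group Fused Lasso and $\mu_G=2+2\cos(\pi/m)$. With $\lambda=ts^2$, it dominates LS for all $(\beta,\gamma,\sigma^2)$ if and only if

$$0<t\le\frac{2(k-2)}{1+\cos(\pi/m)}\cdot\frac{\nu}{\nu+2}.$$

On a star $\mu_G=m$, so the first factor becomes $4(k-2)/m$. The two graphs have the same number of edges, but only the range for the star shrinks to zero as $m$ grows.

**The design of [7].** Take $k=5$ and $k_G=0$ in the simulation design of [7], and replace each $X_j'X_j$ by its expectation. Each $\Sigma_e$ is then proportional to $1\oplus T$, where $T$ is tridiagonal with diagonal $(4,5,5,4)$ and off-diagonal entries $-2$. This matrix has trace $19$ and largest eigenvalue $8$. By Theorem 1, dominance is possible exactly for $1\le\delta<11/8$. Among the candidates $0,0.5,1,2,\dots,10$ used in [7], only $\delta=1$ lies in this interval.

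**The boundary case.** The matrices $I_4$ and $\operatorname{diag}(1,1,1,\frac12,\frac12)$ both have effective dimension $4$. For $\delta=3$, dominance is impossible if the $\Sigma_e$ are proportional to the first, and possible if they are proportional to the second.

## 5 Conclusion

We determined, for every graph and full-rank design, which adaptive weights allow Network Lasso to dominate least squares. For inverse-distance weights we obtained explicit ranges of the tuning parameter, with known or unknown variance. Under the conditions of Corollary 1, the exact range on a tree is the James–Stein range divided by half the largest Laplacian eigenvalue.

Two questions remain open. First, we have not proved that the endpoint in (9) is attained when (8) fails for $\mu=\mu_G$. This includes $k=3$, where $\eta_3>1$; there Theorem 2 gives one tenth of that range. Second, our $\lambda$ is independent of the LS estimator, so the results do not cover a tuning parameter selected by the $C_p$ criterion.

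## A Proofs of the results in Section 2

### A.1 Proof of Lemma 1

(1) If $\hat r_e>0$, then $u_e'C_e\hat x_h=\hat r_e-h^2/\hat r_e\ge\hat r_e-h\ge0$. If $\hat r_e=0$, then $h=0$ and the same lower bound holds. Hence

$$u_e'C_eg_h=u_e'd_e-u_e'C_e\hat x_h\le r_e-\hat r_e+h.$$

By (4) we also have $g_h'\hat x_h\ge0$, so $\|g_h\|^2\le g_h'x$ and $\|g_h\|\le\|x\|$.

For fixed $x$, the objectives are strongly convex and converge uniformly as $h\to0$. Thus $g_h\to g$, and $\mathcal G_h\to\mathcal G$ by dominated convergence.

(2) Since $I_N+H$ is positive definite, the implicit function theorem applies to (4). The gradient of $r_e^{-\delta}$ is $-\delta r_e^{-1-\delta}C_e'a_e$, so the Jacobian of $\hat x_h$ is

$$J\Big(I_N+\lambda\delta\sum_er_e^{-1-\delta}C_e'u_ea_e'C_e\Big).$$

Subtracting this from $I_N$ and taking the trace gives (5).

(3) For $h>0$, the map $g_h$ is smooth outside the subspaces $\{C_ex=0\}$. These have codimension $k\ge2$, so almost every line parallel to a coordinate axis misses them. Since $O\preceq J\preceq I_N$, the Jacobian of $g_h$ has norm at most $1+K\lambda\sum_er_e^{-1-\delta}$. This bound is integrable because $k>1+\delta$. Integration by parts along those lines gives Stein's identity [9], $E[g_h'(x-\theta)]=E[\operatorname{div}g_h]$. ∎

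### A.2 Proof of Lemma 2

By (4),

$$\|g\|\le Kr_*\zeta.\tag{10}$$

Hence $\|C_e\hat x_0-d_e\|\le K\zeta r_e$. There is therefore a constant $\zeta_0\in(0,1)$, independent of $\lambda$ and $x$, such that for $\zeta\le\zeta_0$ and $h=0$,

$$\hat r_e=r_e\{1+O(\zeta)\}>0,\qquad u_e=a_e+O(\zeta).$$

At such points,

$$H=\lambda\sum_er_e^{-1-\delta}C_e'(I_k-a_ea_e')C_e+O(\zeta^2)=O(\zeta),\qquad I_N-J=H+O(\zeta^2).$$

Substituting into (4) and (5) gives

$$\|g-\lambda b\|\le Kr_*\zeta^2,\qquad\Big|\operatorname{div}g-\lambda\sum_e\phi_e\Big|\le K\zeta^2\qquad(\zeta\le\zeta_0).\tag{11}$$

(1) Where $\zeta\le\zeta_0$, formula (5) shows that $\operatorname{div}g_h\to\operatorname{div}g$. At every point, $|\operatorname{div}g_h-\lambda\sum_e\phi_e|\le N+K\zeta$ for $h>0$. This bound is integrable, and it is at most a constant multiple of $\zeta\min(1,\zeta)$ where $\zeta>\zeta_0$. Therefore

$$\limsup_{h\to0}\Big|\operatorname{div}g_h-\lambda\sum_e\phi_e\Big|\le K\zeta\min(1,\zeta).$$

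The claim follows from Lemma 1 and the reverse Fatou lemma.

(2) Let $\chi$ be a smooth cutoff, with gradient bounded uniformly in $R$, that equals one on $\mathcal B$ and vanishes for $\|x-\theta\|\ge2R^{1/2}$. On its support, $r_*\sim R$, $\zeta=O(R^{-1-\delta})$ and $b(x)=b(\theta)+o(R^{-\delta})$. Thus (11) applies there for large $R$, and gives

$$\|g\|^2=\lambda^2\|b(\theta)\|^2+o(R^{-2\delta}),\qquad\operatorname{div}g=\lambda\sum_e\phi_e+O(R^{-2-2\delta}).$$

Apply Stein's identity to the smooth map $\chi g$. All contributions from outside $\mathcal B$, including that of $(1-\chi)g$, are smaller than every power of $1/R$. This follows from $\|g\|\le\|x\|$, $\|\theta\|=O(R^2)$ and the Gaussian tail bound. The contribution from $\mathcal B$ is the stated expression. ∎

## B Proofs of the results in Section 3

### B.1 Proof of Theorem 1

Put $P_e=\omega_eI_k-\Sigma_e$. This matrix is positive semi-definite, and it is zero exactly when $\kappa_e=k$. We have

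$$\phi_e=\omega_e(\kappa_e-1-\delta)r_e^{-1-\delta}+(1+\delta)r_e^{-3-\delta}d_e'P_ed_e.\tag{12}$$

*Necessity.* Fix $\lambda>0$, and suppose first that $\delta<1$. Choose $\theta_0$ with all $C_e\theta_0\ne0$. Then $b(\theta_0)\ne0$, because $b(\theta_0)'\theta_0=\sum_e\|C_e\theta_0\|^{1-\delta}>0$. At $\theta=t\theta_0$ with $t\to\infty$, we have $\phi_e=O(t^{-1-\delta})=o(t^{-2\delta})$ on $\mathcal B$. Lemma 2 (2) gives $t^{2\delta}\mathcal G\to-\lambda^2\|b(\theta_0)\|^2<0$.

Now let $\delta\ge1$, and suppose that $e=(j,\ell)$ satisfies neither (a) nor (b). Take a unit vector $v$ with $P_ev=0$, and set

$$\beta_j=Rv,\qquad\beta_\ell=0,\qquad\beta_i=iR^2v\ \ (i\ne j,\ell),\qquad\gamma=0.$$

Every other edge $f$ has $\|C_f\theta\|\ge R^2-R$. Hence $\phi_f=O(R^{-2-2\delta})$ on $\mathcal B$, and $b(\theta)=R^{-\delta}C_e'v+O(R^{-2\delta})$. Lemma 2 (2) gives

$$\mathcal G=2\lambda E[\phi_e1_{\mathcal B}]-\lambda^2\omega_eR^{-2\delta}\{1+o(1)\}.$$

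Since $P_ev=0$, the mean of $d_e'P_ed_e$ does not depend on $R$. By (12),

$$E[\phi_e1_{\mathcal B}]=\omega_e(\kappa_e-1-\delta)R^{-1-\delta}\{1+o(1)\}+O(R^{-3-\delta}),$$

and the last term is absent if $\kappa_e=k$. Thus $\mathcal G<0$ for large $R$ if $\kappa_e<1+\delta$. The same holds if $\kappa_e=1+\delta$ and either $\kappa_e=k$ or $\delta<3$. These are all the ways in which (a) and (b) can both fail.

*Sufficiency.* Either condition implies $k>1+\delta$ and makes both terms of (12) non-negative. Put $L_e=1+\|C_e\theta\|$ and $z_e=d_e-C_e\theta\sim N_k(0,\Sigma_e)$. On the event $\|z_e\|\le1$ we have $r_e\le L_e$.

Under (a), the first term of (12) therefore has mean at least a positive constant times $L_e^{-1-\delta}$. Under (b), the symmetry of $z_e$ gives

$$E[d_e'P_ed_e1_{\{\|z_e\|\le1\}}]\ge E[z_e'P_ez_e1_{\{\|z_e\|\le1\}}]>0,$$

so the second term has mean at least a positive constant times $L_e^{-3-\delta}$. Since $\delta\ge1$ under (a) and $\delta\ge3$ under (b), there is $c_0>0$ such that

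$$E[\phi_e]\ge c_0L_e^{-2\delta}\quad\text{for all }\theta\text{ and }e.\tag{13}$$

By (4) and Lemma 1 (1), $\|g\|^2\le\lambda\sum_er_e^{1-\delta}\le Kr_*^2\zeta$. Together with (10), this gives $\|g\|^2\le Kr_*^2\zeta\min(1,\zeta)$. Lemma 2 (1) now yields

$$\mathcal G\ge\lambda\sum_e\{2E[\phi_e]-K\,E[f_\lambda(r_e)]\},\qquad f_\lambda(r)=(1+r^2)r^{-1-\delta}\min(1,\lambda r^{-1-\delta}).$$

For $r_e\ge1$, we have $f_\lambda(r_e)\le2\lambda r_e^{-2\delta}$ and $L_e\le2r_e(1+\|z_e\|)$. On the unit ball, the density of $d_e$ is at most $KL_e^{-2\delta}$. Hence

$$E[f_\lambda(r_e)]\le KL_e^{-2\delta}\Big\{\lambda+\int_{\|w\|<1}f_\lambda(\|w\|)\,dw\Big\}.$$

The integral, taken in $\mathbb R^k$, does not depend on $\theta$. It tends to zero as $\lambda\to0$ by dominated convergence, because $k>1+\delta$. Comparison with (13) shows that $\mathcal G>0$ for all $\theta$ once $\lambda$ is small enough. ∎

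### B.2 Proof of Lemma 3

For constant $\lambda$, Lemma 2 (2) shows that the gain at $t\theta$ satisfies

$$t^2\mathcal G\to2\lambda\sum_e\phi_e(\theta)-\lambda^2\|b(\theta)\|^2\qquad(t\to\infty).$$

By Lemma 2 (1) and (10), $|\mathcal G|\le K(\lambda+\lambda^2)\sum_eE[r_e^{-2}]$. Splitting at $r_e=1$ as in B.1 gives $E[r_e^{-2}]=O(t^{-2})$ for $k\ge3$. The limit may therefore be averaged over $\lambda$, and its non-negativity is (6).

On a tree, the differences $C_e\theta$ can be prescribed freely. Thus (6) holds for all nonzero $F_e$, and by continuity for all $F_e$. ∎

### B.3 Proof of Lemma 4

Fix a constant $\lambda$, a number $h>0$ and a point $x$. Let $\Theta_e$ be the orthogonal projection onto a hyperplane of $\mathbb R^k$ perpendicular to $u_e$. Then $I_k-u_eu_e'\succeq\Theta_e$, and $\pi_e=\operatorname{tr}(\Theta_e\Sigma_e)\ge p_e>0$. Put

$$t_e=\frac{\lambda}{r_e}\sqrt{\frac{\alpha_e}{\pi_e}},\qquad M=\sum_et_eC_e'\Theta_eC_e.$$

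*The saving in degrees of freedom.* For $v\in\mathbb R^N$,

$$v'Jv=\max_w\{2w'v-\|w\|^2-w'Hw\}.$$

Split $v=(I_N-M)v+Mv$. For every $w$, we have $2w'(I_N-M)v-\|w\|^2\le\|(I_N-M)v\|^2$ and

$$2w'Mv-w'Hw\le\sum_e\Big\{2t_e(\Theta_eC_ew)'(\Theta_eC_ev)-\frac{\lambda\|\Theta_eC_ew\|^2}{r_e\hat r_e}\Big\}\le\sum_e\frac{t_e^2r_e\hat r_e}{\lambda}\|\Theta_eC_ev\|^2.$$

Summing over an orthonormal basis of vectors $v$ gives

$$\operatorname{tr}J\le\operatorname{tr}\{(I_N-M)^2\}+\lambda\sum_e\alpha_e\hat r_e/r_e.$$

Moreover, $\operatorname{tr}M\ge\lambda\sum_e\sqrt{p_e\alpha_e}/r_e$, and $|a_e'C_eJC_e'u_e|\le\omega_e$ because $O\preceq J\preceq I_N$. By (5),

$$\operatorname{div}g_h\ge\lambda\sum_e\Big\{\frac{2\sqrt{p_e\alpha_e}}{r_e}-\frac{\omega_e}{r_e^2}-\alpha_e\frac{\hat r_e}{r_e}\Big\}-\operatorname{tr}(M^2).\tag{14}$$

*The loss of fit.* Let $\tilde g=\lambda\sum_e\alpha_eC_e'u_e/r_e$. We have $\|g_h\|^2=2\tilde g'g_h+\|g_h-\tilde g\|^2-\|\tilde g\|^2$, so Lemma 1 (1) gives

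$$\|g_h\|^2\le2\lambda\sum_e\alpha_e\Big(1-\frac{\hat r_e}{r_e}+\frac h{r_e}\Big)+\|g_h-\tilde g\|^2-\|\tilde g\|^2.\tag{15}$$

*Cancellation.* The fitted lengths $\hat r_e$ cancel when (15) is subtracted from twice (14). Since $p_e-\omega_e=\tau_e$, the result is

$$2\operatorname{div}g_h-\|g_h\|^2\ge2\lambda\sum_e\Big\{\frac{\tau_e}{r_e^2}-\Big(\frac{\sqrt{p_e}}{r_e}-\sqrt{\alpha_e}\Big)^2-\frac{h\alpha_e}{r_e}\Big\}-Q,\tag{16}$$

where $Q=2\operatorname{tr}(M^2)+\|g_h-\tilde g\|^2-\|\tilde g\|^2$. We now show that $Q\le\lambda^2B$ in both cases.

In case 1, the definition of $\Lambda$ gives $\|\sum_eC_e'v_e\|^2\le\Lambda\sum_e\tau_e\|v_e\|^2$ for all $v_e\in\mathbb R^k$. Applying this to the columns of $M$ and to $g_h-\tilde g$, we obtain

$$Q\le\lambda^2\Lambda\sum_e\tau_e\frac{2\alpha_e+(1-\alpha_e)^2}{r_e^2}=\lambda^2B.$$

In case 2, $\pi_e=(k-1)\omega_e$ and $\operatorname{tr}(\Theta_e\Theta_f)\le k-1$. Hence

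$$\operatorname{tr}(M^2)=\sum_{e,f}q_{ef}^2t_et_f\operatorname{tr}(\Theta_e\Theta_f)\le\lambda^2\sum_{e,f}\frac{|q_{ef}|\rho_{ef}\sqrt{\alpha_e\alpha_f}}{r_er_f}.$$

Also,

$$\|g_h-\tilde g\|^2-\|\tilde g\|^2=\lambda^2\sum_{e,f}(1-\alpha_e-\alpha_f)\frac{q_{ef}u_e'u_f}{r_er_f}.$$

Since $1-\alpha_e-\alpha_f\ge0$ and $q_{ef}u_e'u_f\le|q_{ef}|$, we again have $Q\le\lambda^2B$.

Replace $Q$ by $\lambda^2B$ in (16). All terms are integrable because $k\ge3$. Take expectations and let $h\to0$, using Lemma 1. The resulting bound is a quadratic polynomial in $\lambda$, and averaging it over $\lambda$ gives (7). ∎

### B.4 Proof of Theorem 2

(1) We use case 1 of Lemma 4, treating one edge at a time and dropping its index. Since $\kappa\ge3$, we have $p\le2\tau$. Put

$$a=\frac{\tau}{\sqrt{20}},\qquad w=\frac{a}{a+r^2},\qquad\alpha=\frac{p(1-w)^2}{r^2}=\frac{pw(1-w)}{a}.$$

This $\alpha$ is bounded. Using $w(1-w)\le1/4$, we get $\tau\alpha^2/5=4p^2w^2(1-w)^2/\tau\le2pw(1-w)$. As $\bar\lambda\Lambda\le1/5$, the edge contributes to the bracket in (7) at least

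$$r^{-2}\Big\{2\tau-2pw^2-\frac\tau5(1+\alpha^2)\Big\}\ge r^{-2}\Big(\frac95\tau-2pw\Big)\ge\tau r^{-2}\Big(\frac95-4w\Big).\tag{17}$$

It remains to compare $E[wr^{-2}]$ with $E[r^{-2}]$. Let $s_i$ be the eigenvalues of $\Sigma$, and let $\vartheta_i$ be the corresponding coordinates of $E[d]$. Then

$$\mathcal L(t)=E[e^{-tr^2}]=\prod_i(1+2ts_i)^{-1/2}\exp\Big(-\frac{t\vartheta_i^2}{1+2ts_i}\Big)$$

satisfies $-(\log\mathcal L)'(t)\ge\operatorname{tr}\Sigma/(1+2t\omega)$. Hence $\mathcal L/\mathcal L_0$ is non-increasing, where $\mathcal L_0(t)=(1+2t\omega)^{-\kappa/2}$ is the Laplace transform of $\omega\chi^2_\kappa$. Since $1-e^{-at}$ is increasing, Chebyshev's inequality for monotone functions gives

$$\frac{E[wr^{-2}]}{E[r^{-2}]}=\frac{\int_0^\infty(1-e^{-at})\mathcal L\,dt}{\int_0^\infty\mathcal L\,dt}\le\frac{\int_0^\infty(1-e^{-at})\mathcal L_0\,dt}{\int_0^\infty\mathcal L_0\,dt}=E\Big[\frac1{1+\sqrt{20}\,\chi^2_{\kappa-2}/(\kappa-2)}\Big].$$

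The last equality holds because weighting the $\chi^2_\kappa$ density by the reciprocal of its argument gives the $\chi^2_{\kappa-2}$ density.

For $q\ge1$, write $\chi^2_q$ as $\chi^2_1$ plus an independent $\chi^2_{q-1}$. Then $E[\chi^2_1\mid\chi^2_q]=\chi^2_q/q$. By Jensen's inequality, the last expectation is at most

$$E\Big[\frac1{1+\sqrt{20}\,\chi_1^2}\Big]=z\sqrt{2\pi}\,e^{z^2/2}\{1-\Phi(z)\}\Big|_{z=20^{-1/4}}<0.425,$$

where $\Phi$ is the standard normal distribution function. The mean of (17) is therefore at least $\tau E[r^{-2}]/10\ge\tau/(10E[r^2])$, which proves the claim.

(2) Since $\operatorname{tr}\Sigma_e\le3\tau_e$, the right-hand side of (6) is at most $6\sum_e\tau_e\|F_e\|^2$. If $\mathcal G\ge0$ everywhere on a tree, maximizing over the $F_e$ gives $\bar\lambda\Lambda\le6$. ∎

### B.5 Proof of Theorem 3

(1) Put $c=2(1-\rho)\in(0,1]$ and $\eta=c(1-2/\mu)<1$. The variable $V_e=r_e^2/\omega_e$ has a possibly noncentral chi-square distribution with $k$ degrees of freedom.

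*Separating the edges.* For $u,v\ge0$ with $u^2+v^2\le1$, expansion gives

$$(1-cu^2)(1-cv^2)-(1-u^2-v^2+2\rho uv)^2=(u-v)^2\{2-c-u^2-v^2+2(1-c)uv\}\ge0.$$

Apply this with $u=\sqrt{\alpha_e}$ and $v=\sqrt{\alpha_f}$, and put $\varphi_e=\sqrt{1-c\alpha_e}$. For $e\ne f$ we obtain

$$1-\alpha_e-\alpha_f+2\rho_{ef}\sqrt{\alpha_e\alpha_f}\le\varphi_e\varphi_f.$$

For $e=f$, the left-hand side equals $1=\varphi_e^2+c\alpha_e$. In case 2 of Lemma 4, it follows that

$$B\le\sum_{e,f}\rho_{ef}\frac{\varphi_e\varphi_f}{\sqrt{V_eV_f}}+\sum_e\frac{c\alpha_e}{V_e}\le\sum_e\frac{(\mu/2)\varphi_e^2+c\alpha_e}{V_e}=\frac\mu2\sum_e\frac{1-\eta\alpha_e}{V_e}.$$

Since $\bar\lambda\mu/2\le2(k-2)$, inequality (7) gives

$$\mathcal G\ge2E[\lambda]\sum_eE[\psi(V_e,\alpha_e)],\qquad\psi(V,\alpha)=\frac{\eta(k-2)\alpha}{V}-\Big(\sqrt{\frac{k-1}V}-\sqrt\alpha\Big)^2.\tag{18}$$

*The central case.* Write $E_0$ for expectation under the central $\chi^2_k$ distribution. Then

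$$E_0[V^{-1}]=\frac1{k-2},\qquad E_0[V^{-1/2}]=\frac{\Gamma((k-1)/2)}{\sqrt2\,\Gamma(k/2)}.$$

Consequently,

$$E_0\Big[\Big(\sqrt{\tfrac{k-1}V}-\sqrt{\tfrac12}\Big)^2\Big]=\frac{\eta_k}2,\qquad E_0[\psi(V,\tfrac12)]=\frac{\eta-\eta_k}2\ge0,$$

where the inequality is (8). In particular, $\eta\ge\eta_k>0$.

Let $\psi^*(V)=\max_{0\le\alpha\le1/2}\psi(V,\alpha)$. There are two regions.

- If $V\ge2(k-1)$, then $\psi$ is strictly concave in $\sqrt\alpha$. The feasible choice $\alpha=(k-1)/V$ shows that $\psi^*(V)>0$.
- If $V\le2(k-1)$, then $\psi$ is increasing in $\alpha\in[0,1/2]$. Thus $V\psi^*(V)=\eta(k-2)/2-(\sqrt{k-1}-\sqrt{V/2})^2$, which is increasing in $V$ and negative near zero.

The maximizer is unique and hence continuous in $V$. We take $\alpha_e$ to be its value at $V_e$. The two regions also show that $\psi^*$ changes sign exactly once, from negative to positive, at some $V_0>0$. Finally, $\psi^*(V)\ge\psi(V,1/2)$, and the inequality is strict for large $V$ because $\psi(V,1/2)\to-1/2$. Therefore $E_0[\psi^*]>0$.

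*The noncentral case.* The ratio $l(V)$ of the density of $V_e$ to the central density is a power series with non-negative coefficients and a positive constant term. It is thus positive and non-decreasing, so $\{l(V)-l(V_0)\}\psi^*(V)\ge0$ for all $V$. This standard likelihood ratio argument gives

$$E[\psi^*(V_e)]=E_0[l\psi^*]\ge l(V_0)E_0[\psi^*]>0.$$

By (18), $\mathcal G>0$.

(2) A tree is bipartite. Orient all edges from one class to the other, so that every $q_{ef}\ge0$. Let $(\xi_e)$ be a unit eigenvector of $(\rho_{ef})$ with eigenvalue $\mu_G/2$, and take $F_e=\xi_ev/\sqrt{\omega_e}$ for a unit vector $v$. If $\mathcal G\ge0$ everywhere, then (6) gives $\bar\lambda\mu_G/2\le2(k-2)$. ∎

### B.6 Proof of Corollary 1

For a balanced design, $2(\rho_{ef})=U'U$, where $U$ is the unsigned vertex–edge incidence matrix. The signless Laplacian is $UU'$, which identifies $\mu_G$. By the Perron–Frobenius theorem, $\mu_G$ does not increase on passing to a subgraph. Comparison with a star and with the row sums gives $\Delta+1\le\mu_G\le2\Delta$.

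A connected graph with $m\ge3$ therefore has $\mu_G\ge3$. If $m\ge4$, it contains a path or a star on four vertices, so $\mu_G\ge2+\sqrt2$. Under the six conditions of Table 1, $1-2/\mu_G$ is thus at least

$$\tfrac{27}{29},\quad\tfrac23,\quad\tfrac35,\quad\tfrac12,\quad\sqrt2-1,\quad\tfrac13,$$

respectively. Each of these exceeds the corresponding bound on $\eta_k$.

Those bounds follow by direct evaluation for $k\le14$. For $k\ge15$, log-convexity of $\Gamma$ gives $\sqrt{k-1}\,\Gamma((k-1)/2)/\Gamma(k/2)\ge\sqrt2$, so $\eta_k\le3-2\sqrt2+2/(k-2)<0.326$. Theorem 3 now proves that (9) is sufficient, and that it is necessary on trees.

On a regular bipartite graph, take $\beta_j$ to be a fixed unit vector $v$ on one class and zero on the other. Then (6) gives $2\Delta\bar\lambda\le4(k-2)$, and $\mu_G=2\Delta$.

On a triangle-free graph, put a vertex of maximum degree at $0$, its neighbors at $v$, and every other vertex $i$ at $itv$. No two of these neighbors are adjacent, so all edge differences are nonzero for large $t$. Letting $t\to\infty$ in (6) gives $(\Delta+1)\bar\lambda\le4(k-2)$. Since $\Delta+1>\mu_G/2$, the last assertion follows. ∎
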